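# Heterogeneous Roles against Arbitrary Defenders: An Exact Condition for Preplanned Attacks in the Two vs Two Target Defense Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a target defense game with point capture between attackers and equally many faster defenders, in which a capture removes both agents involved. For the two vs two game, Das et al. gave sufficient conditions under which one attacker can intercept the pursuer of its teammate, assuming that the defenders follow a particular assignment-based feedback law. We remove this assumption and obtain a necessary and sufficient condition for beating the assignment payoff $\Phi$. At every two vs two state with $\Phi>0$, the attackers have preplanned paths that beat $\Phi$ against all defender motions if and only if some assigned pair attaining $\Phi$ passes two tests: its defender is strictly the nearest defender to the capture point, and the other attacker can meet that defender on its straight run there.

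For $N$ vs $N$ games in which strategies may use memory, we prove that the Value $V$ exists and that interception never lowers it. It satisfies the sharp bounds $\Phi\le V\le\Phi/\sqrt{1-\nu^2}$, where $\nu$ is the speed ratio. If only one assigned pair attains $\Phi>0$ and it passes the first test, then $V=\Phi$, and the second test decides whether an optimal defender strategy exists.

## I. Introduction

Target defense games go back to Isaacs [2]. Their team versions have too many state variables for a direct solution, so they are usually treated by solving small subgames and combining the outcomes through an assignment [3]–[5]. Optimality results of this kind, such as those in [4], [5], concern models in which the pursuers commit to their assignments. Cooperation among defenders has been studied for perimeter defense in [6] and for coalitions against an evader in [7]. Evaders that may destroy pursuers appear in [8], with capture time as the payoff.

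The closest work is that of Das, Rostobaya, Berneburg, Bell, Dorothy and Shishika [1]. They observed that in the two vs two (2v2) game an attacker can sacrifice itself by colliding with the defender assigned to its teammate. Their Theorems 1 and 2 give sufficient conditions for this interception when both defenders use the nominal feedback law, and they leave the true equilibrium open. It has remained unclear whether the maneuver defeats only that law or defeats every defense.

The sacrificial maneuver used below is the one in [1]. Our defender strategies combine three known tools: parallel navigation [12], evasion from slower agents near a prescribed path [9], [10], and control with a simulated guide [11].

*Statement of contributions.* Let $\Phi$ be the payoff predicted by the optimal assignment. All results assume point capture and faster defenders.

1. For every 2v2 state with $\Phi>0$, we give a necessary and sufficient condition for a preplanned attack to beat $\Phi$ against all defender motions. Both attackers may deviate along arbitrary paths (Theorem 1). The condition is sufficient for any team size.
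2. For $N$ vs $N$ and strategies with memory, the Value exists and is unchanged if the defenders may ignore unwanted collisions. It lies between $\Phi$ and $\Phi/\sqrt{1-\nu^2}$, which determines the winner at every state (Theorem 2).
3. For $N$ vs $N$, suppose that a single assigned pair attains $\Phi>0$ and that its defender is strictly nearest to its capture point. Then the condition is exact for adaptive attackers too, and it characterizes the states without an optimal defender strategy (Theorem 3).

*Organization of the paper.* Section II defines the game and Section III recalls the assignment-based solution. Section IV proves the results, Section V works through three examples, and Section VI concludes.

## II. Problem Formulation

### A. Notations

The game is played in $\mathbb R^n$, $n\ge2$, with Euclidean norm $\|\cdot\|$. The closed segment from $x$ to $y$ is $\mathcal L(x,y)$. We call closed balls disks in every dimension.

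### B. Problem Statement

The target is the origin. There are $N$ attackers $A_i$ with positions $a_i(t)$ and $N$ defenders $D_j$ with positions $d_j(t)$. The initial positions are written $a_i,d_j$, and we assume $a_i\ne d_j$ for all $i,j$. Attacker paths are $\nu$-Lipschitz, with $0<\nu<1$, and defender paths are $1$-Lipschitz. The game of [1] has $N=n=2$.

An attacker and a defender *touch* when their positions coincide. Both are then removed, whether or not the defender intended the capture. If several contacts are simultaneous, the defenders choose a maximal set of disjoint touching pairs to remove. A defender *motion* consists of the defenders' paths together with these choices. Agents not yet removed are *active*.

If every $A_i$ is captured, at time $t_i$, before any attacker reaches the target, the payoff is
$$J=\min_i\|a_i(t_i)\|.$$
In all other plays, including endless ones, $J=0$. The attackers minimize $J$ and the defenders maximize it.

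We use three kinds of strategy.

- An attacker *plan* is an $N$-tuple of paths on $[0,\infty)$, fixed in advance. It *forces* an inequality if the inequality holds for every defender motion, including motions chosen with knowledge of the plan.
- An *attacker strategy* fixes a step $h>0$ and, at each time $kh$, selects the paths on $[kh,(k+1)h]$ from the play so far.
- A *defender strategy* is a nonanticipative map from plans to motions: plans that agree on $[0,t]$ receive responses that agree on $[0,t]$. Unlike the feedback laws of [1], it may use memory.

An attacker strategy and a defender strategy determine a play, one step at a time. Hence a guarantee against all plans also holds against all attacker strategies, and
$$V^-=\sup_{\text{defender strategies}}\ \inf_{\text{plans}}J\ \le\ V^+=\inf_{\text{attacker strategies}}\ \sup_{\text{motions}}J .$$
If the two are equal, their common value is the *Value* $V$.

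*Gap in the literature.* The conditions in [1] are only sufficient, and they concern a single defender policy. This leaves two problems.

**Problem 1.** Find exactly the states from which the attackers can beat the assignment payoff whatever the defenders do.

**Problem 2.** Determine whether interception changes the Value or the winner.

## III. Existing Solution

### A. Solution of the 1v1 Game

The Apollonius disk of an attacker at $a$ and a defender at $d$ is
$$\mathcal A(a,d)=\{x:\|x-a\|\le\nu\|x-d\|\}.$$
Its center and radius satisfy
$$c=\frac{a-\nu^2d}{1-\nu^2},\qquad \rho=\frac{\nu\|a-d\|}{1-\nu^2},\qquad \|c-a\|=\nu\rho. \tag{1}$$
Let $b$ be the unique point of the disk nearest to the target, and put
$$\phi(a,d)=\|b\|=\max\{0,\|c\|-\rho\}.$$
The function $\phi$ is globally Lipschitz and satisfies $\phi(a,d)\le\|a\|$. It is positive exactly when $\|a\|>\nu\|d\|$.

When $\phi>0$, the *nominal law* of each player is to move at full speed toward the current point $b$. If both use it, the configuration shrinks homothetically about $b$. The players then run along straight lines and meet at $b$. We call this the *nominal play*.

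The next facts are known; see [4], [12], [13]. We include proofs because we need the equality case in (b).

**Lemma 1.**

(a) The defender has a strategy, parallel navigation, that achieves contact within time $\|a-d\|/(1-\nu)$ and makes the Apollonius disks decrease under inclusion.

(b) If $\phi>0$ initially and the defender uses the nominal law, then $\phi$ is nondecreasing until contact. It is constant on $[0,s]$ only if the play on $[0,s]$ is nominal.

*Proof.* Let $u$ and $v$ be the velocities of the attacker and the defender, and let $e=(a-d)/\|a-d\|$.

(a) Take $v=u+fe$, with $f>0$ chosen so that $\|v\|=1$. Then $e$ is constant, and $\|a-d\|$ decreases at rate $f=\|u-v\|\ge1-\nu$. By (1),
$$(1-\nu^2)\dot c=u-\nu^2v,\qquad (1-\nu^2)\dot\rho=-\nu\|u-v\|.$$
Moreover,
$$\nu^2\|u-v\|^2-\|u-\nu^2v\|^2=(1-\nu^2)(\nu^2-\|u\|^2)\ge0.$$
Thus $\|\dot c\|\le-\dot\rho$, so the disks are nested.

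(b) Put $w=c/\|c\|$. Then $b-a=\rho(\nu e-w)$ and $b-d=(\rho/\nu)(e-\nu w)$. Since $\|e-\nu w\|=\|w-\nu e\|$, almost everywhere
$$(1-\nu^2)\dot\phi=u\cdot(w-\nu e)+\nu\,v\cdot(e-\nu w)=u\cdot(w-\nu e)+\nu\|w-\nu e\|\ge0.$$
Equality holds only when $u$ is the nominal velocity. Both nominal laws are locally Lipschitz before contact, so the nominal play is their only joint solution. ∎

### B. Bottleneck Assignment and Nominal Strategies

Write $\mathcal A_{ij}=\mathcal A(a_i,d_j)$ and $\phi_{ij}=\phi(a_i,d_j)$. The *assignment payoff* is
$$\Phi=\max_{\pi}\min_i\phi_{i\pi(i)},$$
where $\pi$ ranges over permutations. We fix an optimal assignment and label the agents so that it pairs $A_j$ with $D_j$. Pair $j$ is *critical* if $\phi_{jj}=\Phi$.

When $\Phi>0$, let $b_j$ be the nominal capture point of pair $j$ and $T_j=\|b_j-d_j\|$ its nominal capture time. In the *nominal policy*, each defender applies the nominal law to its assigned attacker.

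Suppose that $N=2$, that pair 1 is critical, and that $A_1,D_1,D_2$ use the nominal law. The sufficient condition of [1, Theorem 1] for $A_2$ to intercept $D_1$ is
$$\exists\,x_I\in\mathcal L(d_1,b_1)\cap\mathcal A_{21}\quad\text{with}\quad\|x_I-d_1\|<\|x_I-d_2\|. \tag{2}$$

## IV. Main Results

We first solve Problem 1 for preplanned 2v2 attacks. We then construct defenders that avoid interception, and use them to treat the Value and adaptive attacks.

**Definition 1.** Let $\Phi>0$. A critical pair $j$ is *unsupported* if
$$\|b_j-d_k\|>T_j\quad\text{for all }k\ne j. \tag{3}$$
It is *exposed* if it is unsupported and
$$\mathcal L(d_j,b_j)\cap\mathcal A_{kj}\ne\varnothing\quad\text{for some }k\ne j. \tag{4}$$

### A. Preplanned Deviations

**Lemma 2 (Earliest contact).** Fix a plan. The function $t\mapsto\|a_i(t)-d_j\|-t$ is strictly decreasing and has a unique zero $\tau_{ij}>0$. Moreover:

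(a) $D_j$ cannot touch $A_i$ before $\tau_{ij}$. It can do so at $\tau_{ij}$ only by the *direct run*, at unit speed along the ray from $d_j$ through $a_i(\tau_{ij})$.

(b) The direct run meets $A_i$ only at time $\tau_{ij}$. A unit-speed run along any other ray from $d_j$ never meets $A_i$.

(c) $a_i(t)\in\mathcal A_{ij}$ for $0\le t\le\tau_{ij}$.

*Proof.* The function starts positive and decreases at rate at least $1-\nu$. Contact at time $t$ requires $\|a_i(t)-d_j\|\le t$, with equality exactly when $D_j$ has run straight at unit speed. This gives (a) and (b). For $t\le\tau_{ij}$ we have $\|a_i(t)-a_i\|\le\nu t\le\nu\|a_i(t)-d_j\|$, which is (c). ∎

**Lemma 3 (Interception against all defenders).** Let $N\ge2$ and $\Phi>0$. If some pair is exposed, then a plan forces $J<\Phi$.

*Proof.* Let pair 1 be exposed. Choose $k\ne1$ and $x_I\in\mathcal L(d_1,b_1)\cap\mathcal A_{k1}$, and put $t_I=\|x_I-d_1\|$.

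Since $d_1\notin\mathcal A_{k1}$, we have $t_I>0$. If $x_I=b_1$, then (3) gives $\|b_1-a_k\|\le\nu T_1<\nu\|b_1-d_k\|$. The point $b_1$ would be interior to $\mathcal A_{kk}$, so that $\phi_{kk}<\Phi$, which is false. Hence $t_I<T_1$.

Let $A_1$ run at full speed to $b_1$ and then straight to the target. Let $A_k$ move at constant velocity so as to reach $x_I$ at time $t_I$. This is admissible because $x_I\in\mathcal A_{k1}$. The rest of the plan is arbitrary.

For $j\ne1$, condition (3) gives
$$\|x_I-d_j\|\ge\|b_1-d_j\|-(T_1-t_I)>t_I.$$
By this inequality, (3) and Lemma 2, no defender other than $D_1$ can touch $A_k$ during $[0,t_I]$ or $A_1$ during $[0,T_1]$.

The defender $D_1$ can touch $A_1$ during $[0,T_1]$ only at time $T_1$, by the direct run. That run passes through $x_I$ at time $t_I$. If $D_1$ is still active then, so is $A_k$, and $D_1$ is the only defender touching $A_k$. By maximality of the removed set, $D_1$ is removed.

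Thus $A_1$ cannot be captured up to and including time $T_1$. After that time its distance to the target is less than $\Phi$, so $J<\Phi$. ∎

For two attackers, no other preplanned maneuver succeeds from any further state.

**Theorem 1 (Exact condition for a profitable deviation).** Let $N=2$ and $\Phi>0$. The attackers have a plan that forces $J<\Phi$ if and only if one of the two assigned pairs is exposed.

*Proof.* Sufficiency is Lemma 3. Suppose that neither pair is exposed, and fix any plan. Put
$$\theta_i=\inf\{t:\|a_i(t)\|<\Phi\}\in[0,\infty].$$
It is enough to find a motion that captures each $A_i$ no later than $\theta_i$, since then $J\ge\Phi$. By Lemma 2(c), $\tau_{ii}\le\theta_i$ for $i=1,2$.

*Case 1: $\tau_{12}\le\theta_1$ and $\tau_{21}\le\theta_2$.* Choose $(i,j)$ with the smallest of the four times $\tau_{ij}$, and let $(i',j')$ be the complementary pair. Let $D_j$ and $D_{j'}$ make direct runs to $A_i$ and $A_{i'}$. No contact occurs before $\tau_{ij}$, and at that time the defenders remove $A_i$ and $D_j$. The remaining pair meets at $\tau_{i'j'}$. Both captures are on time.

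*Case 2: one of these inequalities fails.* Exchanging the labels of the pairs if necessary, assume $\tau_{21}>\theta_2$. Let $D_1$ make its direct run to $A_1$. It cannot touch $A_2$ during $[0,\theta_2]$. It therefore suffices that $D_2$ reach $A_2$ by time $\theta_2$ without touching $A_1$ strictly earlier. Simultaneous contacts are resolved in favor of the assigned pairs.

If the direct run of $D_2$ to $A_2$ does not meet $A_1$ before $\tau_{22}$, use it. Otherwise it meets $A_1$ at time $\tau_{12}<\tau_{22}$, at the point
$$x=a_1(\tau_{12})\in\mathcal A_{12}.$$

We claim that $\tau_{22}<\theta_2$. If the two were equal, $a_2(\tau_{22})$ would be a point of $\mathcal A_{22}$ of norm $\Phi$. Pair 2 would then be critical, with $a_2(\tau_{22})=b_2$ and $\tau_{22}=T_2$. The inequality $\tau_{21}>\theta_2=T_2$ would give $\|b_2-d_1\|>T_2$, which is (3), and the point $x$ would satisfy (4). So pair 2 would be exposed. This proves the claim.

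Next, $\|a_2(\tau_{22})-x\|=\tau_{22}-\tau_{12}$, whereas $\|a_1(\tau_{22})-x\|\le\nu(\tau_{22}-\tau_{12})$. At time $\tau_{22}$ the attackers are therefore at distance at least
$$\mu=(1-\nu)(\tau_{22}-\tau_{12})>0.$$

Let $D_2$ run at unit speed along a slightly rotated ray until time $\tau_{22}$. By Lemma 2(b) it touches neither attacker. It ends at a distance $\delta>0$ from $A_2$, which can be made arbitrarily small.

Now let $D_2$ head straight at the current position of $A_2$. It reaches $A_2$ within time $\delta/(1-\nu)$. Meanwhile its distance to $A_1$ stays at least
$$\mu-\delta-\frac{1+\nu}{1-\nu}\,\delta.$$
For small $\delta$ this is positive, and the capture occurs before $\theta_2$. ∎

**Remark 1.** By Lemma 2, condition (2) holds exactly when $A_2$ has a path that meets the nominal path of $D_1$ before $D_2$ could touch $A_2$. It compares the two defenders at the interception point. Theorem 1 shows that a gain guaranteed by a plan depends on comparing them at the capture point. Exposure of pair 1 implies (2). Example 2 shows that under (2) alone, interception can hurt the attackers.

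### B. Defenders That Avoid Interception

The next lemma is a form of Chernous'ko's evasion theorem [9], and it uses his spiral maneuver. The induction, in which each path is the reference for the next, follows [10]. We prove the version we need, where the reference is revealed as time passes.

**Lemma 4 (Evasion near a reference path).** Let $g$ be a $1$-Lipschitz path, let $p_1,\dots,p_m$ be $\nu$-Lipschitz paths with $p_l(0)\ne g(0)$, and let $\sigma>0$. There is a nonanticipative rule that produces a $1$-Lipschitz path $x$ with $x(0)=g(0)$ and
$$\|x(t)-g(t)\|\le\sigma,\qquad x(t)\ne p_l(t)\qquad\text{for all }t\ge0\text{ and all }l.$$

*Proof.* We first treat a finite interval $[0,H]$. There we also obtain a positive clearance that depends only on $m,\nu,\sigma,H$ and the initial distances.

*One obstacle, one leg.* A *leg* is a motion with constant unit velocity $\omega$ for a prescribed time. Suppose it starts at distance at least $\delta$ from the obstacle $p$. Follow the leg until the first time $t_0$, if any, at which the distance equals $\delta$.

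From then on, spiral around the fixed point $p(t_0)$ with outward radial speed $\nu$ and tangential speed $q=\sqrt{1-\nu^2}$. Do this in a plane containing the radial direction and $\omega$, turning through an angle of at most $\pi$ until the outward direction is $\omega$. Then resume velocity $\omega$. Stop whenever the prescribed time runs out.

For $t\ge t_0$ we have $\|x(t)-p(t_0)\|\ge\delta+\nu(t-t_0)$, so the clearance remains at least $\delta$. In time $s$ the spiral turns through the angle $(q/\nu)\log(1+\nu s/\delta)$. It therefore lasts at most $K\delta$, where $K=(e^{\pi\nu/q}-1)/\nu$. Throughout the leg, the displacement differs from the prescribed one by at most $2K\delta$.

*One obstacle, any reference.* Put $h=\sigma/2$ and $g(-h)=g(0)$. At time $kh$ the vector $g(kh)-g((k-1)h)$ is known. Its length is at most $h$, so it is the net displacement of two opposite legs of total duration $h$. Perform these legs during $[kh,(k+1)h]$.

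Without spirals this gives $x((k+1)h)=g(kh)$. For $t$ in the same interval it follows that
$$\|x(t)-g(t)\|\le((k+1)h-t)+(t-kh)=h.$$
The spirals add an error of at most $4K\delta\lceil H/h\rceil$. Choose $\delta$ below the initial distance and small enough that this is at most $\sigma/2$.

*Several obstacles.* By induction, let $\tilde x$ track $g$ within $\sigma/2$ with clearance $\tilde\delta$ from the first $m-1$ obstacles. Let $x$ track $\tilde x$ within $\min\{\sigma,\tilde\delta\}/2$ while avoiding $p_m$. Then $x$ has positive clearance from all $m$ obstacles.

*Infinite horizon.* Apply the construction on each interval $[k,k+1]$, $k\ge0$, with tolerance $\sigma2^{-k-1}$. Each time, translate the reference so that it starts at the current position. ∎

Evasion alone is not enough, since a defender must eventually touch an attacker and another attacker may stay arbitrarily close to that one. In this situation, however, the two attackers are almost interchangeable. The next lemma exploits this.

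For $\ell\ge0$, let $G_\ell$ be the auxiliary game in which contact has no effect by itself. Instead, the defenders may *declare* the capture of any pair at distance at most $\ell$, which removes that pair. The payoff is unchanged. Thus $G_0$ is the original game with involuntary captures switched off.

**Lemma 5 (Simulation).** There is a constant $C=C(N,\nu)$ with the following property. If a defender strategy guarantees $J\ge r>0$ in $G_\ell$, then for every $\sigma>0$ some defender strategy guarantees $J\ge r-C(\sigma+\ell)$ in the original game.

*Proof.* Under the given strategy, every play of $G_\ell$ ends in finite time. Also, no active attacker ever has norm less than $r$. Otherwise it could head for the target from that moment on, and nonanticipativity would give a play with $J<r$.

The defenders simulate a play of $G_\ell$ under this strategy. Each active real agent has a simulated *twin* on the same team, initially at the same position. The real play has $N$ stages. Suppose that a stage starts with no contact and with every agent within distance $E$ of its twin.

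*Tracking phase.* Each simulated attacker copies the displacement of its real twin. The given strategy moves the simulated defenders. Each real defender uses Lemma 4 to copy the displacement of its twin within $\sigma$, treating all active real attackers as obstacles. No real contact occurs.

The phase ends when a capture is declared in the simulation, which happens in finite time. Simultaneous declarations are processed one per stage, with tracking phases of length zero. Let $A_i$ and $D_j$ be the real twins of the declared pair. Their distance is at most
$$R=2E+\sigma+\ell.$$

*Pursuit phase.* Stop the simulation clock, and let $D_j$ head straight at the current position of $A_i$. The other defenders continue to use Lemma 4, with their references held fixed.

Within time $R/(1-\nu)$, the defender $D_j$ touches some attacker $A_k$, and no other defender touches anyone. At that moment $A_k$ is within $R$ of $A_i$. Remove $D_j$ and $A_k$, and remove the declared pair from the simulation. If $k\ne i$, give $A_i$ the former twin of $A_k$. The survivors are again in bijection with their twins, and there is no contact among them.

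*Error bound.* Throughout the stage, every defender is within $E+\sigma+R/(1-\nu)$ of its twin. Every attacker is within $E+\nu R/(1-\nu)$ of its twin, and an exchange of twins adds at most $R$. All errors are therefore at most
$$E'=E+\sigma+\frac{2E+\sigma+\ell}{1-\nu}.$$
Iterating $N$ times from $E=0$ bounds all errors by $C(\sigma+\ell)$.

Every active real attacker thus keeps norm at least $r-C(\sigma+\ell)$. If this number is positive, all attackers are captured and the claim follows. Otherwise the claim is trivial. ∎

**Corollary 1.** Let $0<\varepsilon<\Phi$. The defenders have a strategy that captures all attackers and keeps the assignment payoff of the active agents at least $\Phi-\varepsilon$ at all times. In particular, it guarantees $J\ge\Phi-\varepsilon$.

*Proof.* In $G_0$, let each $D_j$ use parallel navigation against $A_j$ and declare only that capture. By Lemma 1(a), each simulated pair has $\phi\ge\Phi$ until its removal. In the construction of Lemma 5, the real agents stay within $C\sigma$ of their twins. Since $\phi$ is Lipschitz, a small $\sigma$ gives the claim. ∎

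### C. The Value of the Game

**Theorem 2 (Interception does not lower the Value).** For every $N\ge2$ and every initial state without contact, the following hold.

(a) The Value $V$ exists. It equals the supremum of the payoffs that the defenders can guarantee in $G_0$.

(b) We have
$$\Phi\le V\le\frac{\Phi}{\sqrt{1-\nu^2}}.$$
Neither constant can be improved, for any $N$, $n$ and $\nu$.

(c) List each team's initial distances to the target in increasing order, as $\|a\|_{(k)}$ and $\|d\|_{(k)}$. The defenders can guarantee a positive payoff if $\|a\|_{(k)}>\nu\|d\|_{(k)}$ for all $k$. Otherwise the attackers force $J=0$ by running straight to the target.

*Proof.* (a) Any defender strategy for the original game can be played in $G_0$ by declaring the same captures. Together with Lemma 5, this shows that $V^-$ equals the stated supremum. It remains to prove $V^+\le V^-$.

Fix $r>V^-$ and a small $h>0$, and consider the following game in rounds. In each round the active attackers first move by at most $\nu h$. The active defenders then move by at most $h$ and may remove disjoint attacker–defender pairs at distance at most $h$. The defenders win if all attackers are removed after finitely many rounds and all attacker positions up to removal have norm at least $r$.

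We use the Gale–Stewart theorem [14]: in an alternating game of perfect information with arbitrary move sets, if every win of one player is decided after finitely many moves, then one of the players has a winning strategy.

Suppose the defenders have one. They can use it in $G_{2h}$ as follows. They wait until time $h$. At time $kh$ they read the attackers' positions as the move of round $k$. They carry out their reply during $[kh,(k+1)h]$ and then declare its captures. The attackers have meanwhile moved by at most $\nu h$, so the declarations are legal and $J\ge r-\nu h$. Lemma 5 gives $V^-\ge r-\nu h-2Ch$, which is false for small $h$.

Hence the attackers win the game in rounds for all small $h$. In the original game, they perform round $k$ along straight lines during $[(k-1)h,kh]$ and read the defenders' positions at time $kh$ as the reply. A defender removed during this interval is read as having moved to the contact point and removed its attacker. This is legal, because that attacker's prescribed endpoint is within $\nu h$ of the contact point.

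If an initial or prescribed position has norm less than $r$, the attacker concerned currently has norm less than $r+\nu h$. It then heads for the target instead, so $J<r+\nu h$. If this never happens, the attackers are never all removed, so $J=0$. Thus $V^+\le r+\nu h$. Let $h\downarrow0$ and then $r\downarrow V^-$.

(b) The lower bound follows from Corollary 1, and is trivial if $\Phi=0$. For the upper bound put $q=\sqrt{1-\nu^2}$, and let all attackers run straight to the target at full speed. We show that $D_j$ can capture $A_i$ only within distance $\phi_{ij}/q$ of the target.

If $\phi_{ij}=0$, then $D_j$ cannot touch $A_i$ before it arrives. Otherwise the earliest possible contact is at the point $y$ where the path of $A_i$ leaves $\mathcal A_{ij}$. Let $\omega$ be the direction of this path and $w$ the outward unit normal of the disk at $y$. By (1), the line of the path passes within $\nu\rho$ of the center, so $\omega\cdot w\ge q$.

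The disk lies in the half-space $\{x:w\cdot(x-y)\le0\}$, and the target is the point $y+\|y\|\omega$. Therefore
$$\phi_{ij}\ge\|y\|\,\omega\cdot w\ge q\|y\|.$$
Later contacts occur nearer to the target. If $J>0$, the captures define a permutation $\pi$, and so $J\le\min_i\phi_{i\pi(i)}/q\le\Phi/q$.

The lower bound is attained when $\Phi>0$ and all defenders start at one point, since a critical attacker can then reach its capture point. To approach the upper bound, take $\rho>0$ and place, in a coordinate plane,
$$a_1=(1+\rho q,\,0),\qquad d_1=(1+\rho q,\ \rho q^2/\nu),\qquad d_2=(1+\rho q,\ -\rho q^2/\nu).$$
The disks $\mathcal A_{11}$ and $\mathcal A_{12}$ have radius $\rho$ and centers $(1+\rho q,\mp\nu\rho)$. Averaging their quadratic inequalities shows that every common point has first coordinate at least $1$. On the other hand,
$$\phi_{11}=\phi_{12}=\sqrt{1+2\rho q+\rho^2}-\rho\ \longrightarrow\ q\qquad(\rho\to\infty).$$

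In $G_0$, let both $D_1$ and $D_2$ use parallel navigation against $A_1$, and declare the first contact with $A_1$. By Lemma 1(a), it occurs in $\mathcal A_{11}\cap\mathcal A_{12}$ within a time that does not depend on $A_2$. Place $A_2$ so far away that its value of $\phi$ against both defenders remains at least $1$ during this time. The surviving defender then uses parallel navigation against $A_2$.

For $k\ge3$, place $D_k$ so far away that $\phi_{1k}=0$, and then $A_k$ so far away that $\phi_{kk}\ge1$. Each such $D_k$ uses parallel navigation against $A_k$. Now $\Phi=\phi_{11}$, while $V\ge1$ by (a). Hence $V/\Phi\to1/q$.

(c) We have $\Phi>0$ exactly when some permutation satisfies $\|a_i\|>\nu\|d_{\pi(i)}\|$ for all $i$. If any permutation does, the order-preserving one does. The claim now follows from Corollary 1 and the plan used in (b). ∎

### D. Adaptive Deviations

At an exposed state, the attackers beat $\Phi$ against every defense, yet the defenders can make the gain arbitrarily small. Interception thus prevents the Value from being attained. For a unique critical pair that is unsupported, nothing else can prevent it.

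**Theorem 3 (Exact condition for an optimal defense).** Let $N\ge2$ and $\Phi>0$, and let pair 1 be critical and unsupported. Then $V=\Phi$. If pair 1 is the only critical pair, the following are equivalent:

1. Pair 1 is exposed.
2. Some plan forces $J<\Phi$.
3. No defender strategy guarantees $J\ge\Phi$.

When these statements fail, the game has a saddle point with payoff $\Phi$.

*Proof.* Let $A_1$ run at full speed to $b_1$ and then to the target. By (3) and Lemma 2, it cannot be touched before $T_1$. This plan forces $J\le\Phi$, so $V=\Phi$ by Theorem 2.

Statement 1 implies statement 2 by Lemma 3, and statement 2 implies statement 3. It remains to construct a defender strategy that guarantees $\Phi$ when pair 1 is not exposed. With the plan above, it will form a saddle point.

Let $\bar a(t)$ and $\bar d(t)$, for $0\le t\le T_1$, be the nominal paths of $A_1$ and $D_1$. For every $k\ne1$,
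$$\|\bar d(t)-a_k\|-\nu t>0,\qquad \|\bar a(t)-d_k\|-t>0.$$
The first inequality holds because (4) fails. The second follows from (3) and Lemma 2. By compactness, all these quantities exceed some $\eta>0$.

Let $D_1$ use the nominal law. Let the other defenders apply Corollary 1 to the subgame of pairs $2,\dots,N$, with
$$0<\varepsilon<\min_{k\ge2}\phi_{kk}-\Phi.$$
Let $s$ be the first time at which $A_1$ or $D_1$ is at distance $\eta$ from its nominal position, or $T_1$ if this does not happen earlier. By the choice of $\eta$, up to time $s$ neither $A_1$ nor $D_1$ can touch an opponent from the subgame.

Suppose that $D_1$ captures $A_1$ by time $s$. By Lemma 1(b), it does so at distance at least $\Phi$ from the target. The other defenders finish their subgame, and $J\ge\Phi$.

Otherwise the play of pair 1 on $[0,s]$ was not nominal, because nominal play gives $s=T_1$ and a capture at that time. By Lemma 1(b), $\phi(a_1(s),d_1(s))>\Phi$. The surviving agents of the subgame, if any, also have assignment payoff greater than $\Phi$. So the whole active state at time $s$ has an assignment payoff $\Phi'>\Phi$, and all earlier captures occurred at distance greater than $\Phi$. Applying Corollary 1 to this state, with tolerance $\Phi'-\Phi$, gives $J\ge\Phi$. ∎

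**Remark 2.** Let pair 1 be critical and $\Phi>0$. The argument for $V=\Phi$ also works when (3) holds with weak inequalities.

We also have $V=\Phi$ if $\phi_{i1}\le\Phi$ for all $i$. Indeed, let each $A_i$ run at full speed to the point of $\mathcal A_{i1}$ nearest to the target, and then to the target. A positive payoff requires $D_1$ to capture some attacker, and it can do so only within distance $\Phi$ of the target.

For $N=2$, the Value is therefore determined unless $\phi_{21}>\Phi$ and $D_2$ is strictly nearer to $b_1$ than $D_1$ is.

## V. Examples

### A. Example 1: An Exposed State

Take the data of [1, Section V]: $\nu=2/3$ and
$$a_1=(-0.9,0.7),\quad a_2=(-1.2,0.4),\quad d_1=(-1.5,0.7),\quad d_2=(-1.7,0.3).$$
Then $\phi_{11}\approx0.0963$, $\phi_{22}\approx0.321$ and $\phi_{12}=0$, so pair 1 is the only critical pair.

Its capture point is $b_1\approx(-0.0496,0.0826)$, and $T_1\approx1.576<1.665\approx\|b_1-d_2\|$. The disk $\mathcal A_{21}$ has center $(-0.96,0.16)$ and radius about $0.509$. The midpoint of $\mathcal L(d_1,b_1)$ is at distance about $0.296$ from that center. Hence pair 1 is exposed.

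In the simulations of [1], the attackers reach the target from this state against the nominal policy. By Theorem 3, they beat $\Phi$ against every policy. Nevertheless $V=\Phi\approx0.0963$, so the state is a defender win.

### B. Example 2: An Interception That Hurts the Attackers

Let $\nu=1/2$ and place all agents on one axis, at
$$d_2=0,\qquad a_2=12,\qquad a_1=13,\qquad d_1=20.$$
Then $\phi_{11}=6$, $\phi_{22}=8$, $\phi_{12}=26/3$ and $\phi_{21}=4$, so $\Phi=6$. Condition (2) holds with $x_I=44/3\in\partial\mathcal A_{21}$.

Let $A_2$ run to $x_I$ while the other agents use the nominal law. It intercepts $D_1$ at time $16/3$, when $A_1$ is at $31/3$ and $D_2$ is at $16/3$. The remaining 1v1 game has value $26/3>\Phi$.

The improvement asserted in [1, Lemma 2] therefore needs a further hypothesis. Its proof uses $\phi_{12}\le\phi_{11}$, which optimality of the assignment does not imply. Here (3) fails, and by Theorem 1 no plan forces a gain.

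### C. Example 3: Exposure Created by the Nominal Policy

Let $\nu=1/2$, $d_1=d_2=(20,0)$, $a_1=(13,0)$ and $a_2=(17,1)$. Then $\Phi=6$ and $b_1=(6,0)$. Both (2) and (3) fail.

The disk $\mathcal A_{21}=\mathcal A_{22}$ has center $(16,4/3)$ and radius $2\sqrt{10}/3$, so the path of $D_1$ crosses its interior. In the nominal play, $D_2$ leaves the horizontal axis at once. After any sufficiently short positive time, pair 1 is therefore exposed, and Lemma 3 applied from that state gives $J<\Phi$. Thus the exposure test, applied along the nominal play, also defeats the nominal policy at states that (2) misses.

## VI. Conclusion

For the 2v2 game with positive assignment payoff, we determined exactly when a preplanned attack beats that payoff against all defenders. For any team size, with point capture and strategies with memory, interception changes neither the Value nor the winner, although it can leave the defenders without an optimal strategy.

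Three questions remain open here. Outside the cases in Theorem 3 and Remark 2, we have sharp bounds on a positive Value but no formula. For adaptive attackers, the exact condition is proved only when there is a single critical pair and it is unsupported. Finally, we have not described all states from which the particular nominal policy can be beaten, and Example 3 shows that they include states that are not exposed.

## References

[1] G. Das, V. Rostobaya, J. Berneburg, Z. I. Bell, M. Dorothy, and D. Shishika, "Heterogeneous roles against assignment based policies in two vs two target defense game," arXiv:2409.09302, 2024.

[2] R. Isaacs, *Differential Games*. Wiley, 1965.

[3] M. Chen, Z. Zhou, and C. J. Tomlin, "Multiplayer reach-avoid games via pairwise outcomes," *IEEE Trans. Automatic Control*, vol. 62, no. 3, 2017.

[4] E. Garcia, D. W. Casbeer, A. Von Moll, and M. Pachter, "Multiple pursuer multiple evader differential games," *IEEE Trans. Automatic Control*, vol. 66, no. 5, pp. 2345–2350, 2021.

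[5] A. Agasti, P. V. Reddy, and B. Bhikkaji, "Optimal role assignment for multiplayer reach-avoid differential games in 3D space," arXiv:2303.07885, 2023.

[6] D. Shishika, J. Paulos, and V. Kumar, "Cooperative team strategies for multi-player perimeter-defense games," arXiv:1912.04342, 2019.

[7] T. Zhao and Z. Ji, "Helly numbers of reach-avoid games," arXiv:2612.25999, 2026.

[8] P. Zhang, P. Chen, H. Zhang, Y. Zhang, F. Song, and H. Lan, "A novel dual-role two pursuers and two evaders simple motion game," SCITEPRESS, 2022.

[9] F. L. Chernous'ko, "A problem of evasion from many pursuers," *J. Applied Mathematics and Mechanics*, vol. 40, no. 1, pp. 11–20, 1976.

[10] M. Abrahamsen, J. Holm, E. Rotenberg, and C. Wulff-Nilsen, "Escaping an infinitude of lions," arXiv:2012.11181, 2020.

[11] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[12] L. A. Petrosyan, *Differential Games of Pursuit*. World Scientific, 1993.

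[13] M. Dorothy, D. Maity, D. Shishika, and A. Von Moll, "One Apollonius circle is enough for many pursuit-evasion games," *Automatica*, vol. 163, Art. no. 111587, 2024.

[14] D. Gale and F. M. Stewart, "Infinite games with perfect information," in *Contributions to the Theory of Games II*. Princeton University Press, 1953, pp. 245–266.
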